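# The Price of Being Overheard in Private Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative bandit model of Dubey and Pentland, every message is flooded for $\gamma$ hops, and each agent's rewards must stay private from the agents that receive its messages. We determine how small the regret can be under this requirement. For a fixed number of arms and a fixed coalition size, we characterize the minimax regret of every agent up to logarithmic factors, for every graph, message lifetime $\gamma$, horizon and privacy level. The lower bound covers all interactive protocols. A single protocol attains it for all agents at once, and stays private when receivers defect. The answer is governed by packings of sets whose whole boundary can be overheard, and a longer lifetime can make it polynomially worse. On a long cycle with privacy level $\epsilon$, the optimal regret per agent is $\tilde\Theta(\epsilon^{-1/3}+\min\{\sqrt\gamma,\epsilon^{-1/2}\})$. On the hypercube, one extra hop can remove the entire benefit of cooperation.

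**Keywords:** multi-armed bandits; differential privacy; communication networks; lower bounds

## 1 Introduction

Agents that face a common decision problem learn faster by pooling their observations. When those observations describe people, pooling must respect privacy, and the noise that privacy requires slows learning down. The cooperative multi-armed bandit is a basic setting in which to measure this loss.

Dubey and Pentland [1] study it on a network where each message travels $\gamma$ hops. They ask that one agent's rewards be private with respect to any other agent, even one that defects. Their algorithm adds the full privacy noise at every source. They observe that the privacy term of their regret bound involves neither the graph nor $\gamma$, and the leading term of that bound is best when $\gamma$ is the diameter.

Full noise at the source protects against an observer of the entire network, whereas a receiver hears only its own neighborhood. Two agents can therefore share their noise if one of them speaks out of the receiver's earshot. We determine how much can be gained in this way, or in any other. Our contributions are the following.

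1. We define a network quantity $\Psi_m(T)$ and prove that every private protocol gives agent $m$ worst-case regret at least $\Psi_m(T)/64$ (Theorem 1).

2. We give a protocol with regret $\tilde O(K^2\sqrt c)\,\Psi_m(T)$ for every agent, where $K$ is the number of arms and up to $c$ receivers may collude and defect (Theorem 2). There is no additive term for the diameter. Both bounds extend to the protection of whole reward sequences (Theorem 3).

3. We evaluate $\Psi_m$ on cycles and hypercubes. The optimal price of privacy depends on both the graph and $\gamma$, and taking $\gamma$ to be the diameter can be polynomially suboptimal.

Section 2 fixes the model. Sections 3 and 4 give the lower bound and the protocol. Examples and related work follow, and the Appendix contains the full regret proofs.

## 2 Background and Preliminaries

**The Cooperative Bandit.** There are $M\ge2$ agents on a known connected graph $\mathcal G=(V,E)$ with distance $d$. There are $K\ge2$ arms, with reward distributions on $[0,1]$ and means $\mu_k$. Fix a best arm $*$ and put $\Delta_k=\mu_*-\mu_k$.

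Each agent has a *table* of independent rewards, with one row per round and one column per arm. In round $t$, agent $m$ chooses an arm $A_{m,t}$ and sees that entry of its row $t$. Its regret is $R_m(T)=\mathbb E\sum_{t\le T}\Delta_{A_{m,t}}$, and the group regret is $R_{\mathcal G}(T)=\sum_mR_m(T)$.

**Communication.** At the end of each round, every agent may originate an arbitrary message. A message originated by $u$ in round $s$ reaches each $v$ with $1\le d(u,v)\le\gamma$ before round $s+d(u,v)$. Here $\gamma\geq 1$, and forwarding is faithful, as in [1]. Agents have independent coins, and learn about one another only through messages. We write

$$N[A]=\{u:d(u,A)\le\gamma\},\qquad B_m(t)=\{u:d(u,m)<t\}.$$

**Privacy Against Receivers.** A *coalition* is a set $A$ of between $1$ and $c$ agents. Its *view* consists of its members' tables and coins, and all messages originated in $N[A]$, including those still in transit at time $T$.

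**Definition 1.** A protocol is *$\rho$-private* if the following holds for every coalition $A$. Whenever two collections of tables differ in one row of one agent outside $A$, the two laws of the view of $A$ have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. The protocol is *defection-proof* if this remains true when the members of $A$ originate arbitrary messages based on what they have seen.

This is zero-concentrated privacy [8] of each view. It is implied by $\sqrt{2\rho}$-differential privacy. It implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for every $\delta$, which is the form of the guarantee stated in [1]. The case $c=1$ is privacy against each single receiver. Protocols in which each agent's messages are private on their own correspond to $c=M-1$.

## 3 Limits of Private Cooperation

### 3.1 Cells

A *link* is a pair of distinct agents at distance at most $\gamma$. It is *hidden* from a coalition $A$ if at least one endpoint lies outside $N[A]$. A hidden link has no endpoint in $A$.

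**Definition 2 (Cells).** Let $U\subseteq V$. A *cell of $U$* is a connected component of $U\setminus A$ under the links hidden from $A$, for some coalition $A\subseteq V$. For $w\in\mathbb R^U$, put

$$\|w\|_U^2=\max_{\mathcal P}\sum_{C\in\mathcal P}\max_{i\in C}w_i^2,$$

where $\mathcal P$ ranges over families of pairwise disjoint cells of $U$. Different cells in $\mathcal P$ may come from different coalitions.

Every agent of $U$ lies in some cell. If $U\subseteq N[z]$ for some agent $z$, then every singleton in $U\setminus\{z\}$ is a cell. Hence

$$\|w\|_\infty\le\|w\|_U\le\|w\|_2,\qquad\text{and}\qquad \|w\|_2^2\le2\|w\|_U^2\ \text{ if }U\subseteq N[z].\tag{1}$$

**Definition 3.** With $w$ ranging over probability vectors on $B_m(t)$, let

$$Q_m(t)=\min_w\sqrt{t\|w\|_2^2+\frac{\|w\|_{B_m(t)}^2}{\rho}},\qquad \Psi_m(T)=\max_{1\le t\le T}\min\{\sqrt t,\;Q_m(t)\}.$$

One should read $Q_m(t)/t$ as the error of the best private weighted average that can reach $m$ in $t$ rounds. The term $\sqrt t$ corresponds to using only one's own rewards. Taking $t=1$ shows that $\Psi_m(T)\ge1$.

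### 3.2 The Information That Leaves a Cell

Fix a $\rho$-private protocol, an agent $m$ and a time $t\le T$, and let $U=B_m(t)$. Let arm 1 be Bernoulli with mean $\theta\in[1/4,3/4]$. Let arm 2 always pay $1/2$, and let the other arms pay $0$. Put $v=\theta(1-\theta)\ge3/16$.

Write $\omega_S$ for the tables and coins of the agents in $S$. With $X_{i,s}$ the entry of agent $i$ for arm 1 in round $s$, define the score

$$\sigma_i=\sum_{s\le t}\frac{X_{i,s}-\theta}{v}.$$

Call the message of $u$ in round $s$ *relevant* if $s+d(u,m)\le t$. Relevant messages originate in $U$. By the triangle inequality, every message received before a relevant message is composed is itself relevant. So is every message that $m$ receives before acting in round $t$.

For a cell $C$ of $U$, let $\Pi_C$ consist of the relevant messages originated by endpoints of links between $C$ and $U\setminus C$. No such link is hidden from the coalition of $C$, so $\Pi_C$ is part of that coalition's view. Let $\mathcal F_C$ be the $\sigma$-field generated by $\Pi_C$ and $\omega_{U\setminus C}$. For $i\in C$, put $s_{i,C}=\mathbb E[\sigma_i\mid\Pi_C]$.

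**Lemma 1 (Size).** $\mathbb E s_{i,C}^2\le\rho t^2/v$.

*Proof.* Fix $s\le t$, and let $p_0,p_1$ be the densities of $\Pi_C$ given $X_{i,s}=0$ and $X_{i,s}=1$. Privacy and convexity give

$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le \mathrm{KL}(p_1\|p_0)\le\rho.$$

With $p=\theta p_1+(1-\theta)p_0$, the $s$-th summand of $\sigma_i$ has conditional expectation $(p_1-p_0)/p$. Cauchy–Schwarz gives $(\sqrt{p_1}+\sqrt{p_0})^2\le p/v$, so $\int(p_1-p_0)^2/p\le\rho/v$. Now add the $t$ summands using the triangle inequality in $L^2$. ∎

**Lemma 2 (Orthogonality).** We have $s_{i,C}=\mathbb E[\sigma_i\mid\mathcal F_C]$. If $C\ni i$ and $D\ni j$ are disjoint cells of $U$, then $\mathbb E[s_{i,C}s_{j,D}]=0$.

*Proof.* By induction on rounds, each relevant message originated in $C$ is a function of $\omega_C$ and the earlier part of $\Pi_C$. The same holds with $U\setminus C$ in place of $C$.

Reveal $\Pi_C$ one message at a time. Each step conditions on a function of just one of two conditionally independent variables, which preserves their conditional independence. So $\omega_C$ and $\omega_{U\setminus C}$ are independent given $\Pi_C$. This proves the first claim.

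The field $\mathcal F_C$ determines the relevant messages of every agent that lies in $U\setminus C$ or is linked to it. Since $D\subseteq U\setminus C$, it determines $\Pi_D$, and hence $s_{j,D}$. Also, $\sigma_i$ is $\mathcal F_D$-measurable. Therefore

$$\mathbb E[s_{i,C}s_{j,D}]=\mathbb E[\sigma_is_{j,D}]=\mathbb E[\sigma_i\sigma_j]=0.\qquad∎$$

### 3.3 The Lower Bound

**Theorem 1.** For every $\rho$-private protocol and every agent $m$, there is an instance on which

$$R_m(T)\ge\frac{\Psi_m(T)}{64}.$$

There is also an instance on which $R_{\mathcal G}(T)\ge\sum_m\Psi_m(T)/(128\log_2(4T))$.

*Proof (Sketch).* We differentiate the frequency with which $m$ plays arm 1 with respect to $\theta$. The derivative has one term for each agent of $U$. Lemmas 1 and 2 bound the vector of these terms in the norm $\|\cdot\|_U$. After normalization, this vector is a candidate for $w$ in Definition 3, which limits the derivative. The full proof is in the Appendix.

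**Remark 1 (Scope).** The bound allows messages of any size and any amount of interaction, and it places no privacy requirement on actions. It holds even if all other agents sacrifice their own regret to help $m$.

## 4 A Matching Protocol

The lower bound uses only disjoint cells, while a protocol must protect all cells, however they overlap. The protocol must also let an agent abandon a bad arm on the strength of its own raw rewards, without revealing that it has done so. We treat these two difficulties in turn.

### 4.1 Noise Placement

For a vector $y$, write $y(C)=\sum_{u\in C}y_u$.

**Lemma 3 (Covering versus packing).** Let $U=B_z(r)$, $W=B_z(2r)$ and $w\in\mathbb R^U$. There is $y\in\mathbb R_{\ge0}^W$ with $y(W)\le(c+1)\|w\|_U^2$ such that $y(C)\ge w_i^2$ whenever $C$ is a cell of $W$ and $i\in C\cap U$.

*Proof.* If $\gamma\ge r$, take $y_i=w_i^2$ on $U$ and zero elsewhere, and use (1).

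Now let $\gamma<r$, and regard each cell of $U$ as labelled by its coalition. For a cell $D$ with coalition $A'$, let $D^+$ consist of $D$ and all agents joined to $D$ by a link hidden from $A'$. Then $D^+$ lies within a single cell of $W$ for $A'$.

*Claim. Let $C$ be a cell of $U$ with coalition $A$. If $D$ meets $C$ and $D\not\subseteq C$, then $D^+$ meets $A$.*

Since $D$ is connected, it contains a link that is hidden from $A'$ and has exactly one endpoint in $C$. This link is not hidden from $A$, so both its endpoints lie in $N[A]$. One endpoint $u$ lies outside $N[A']$. A member of $A$ within distance $\gamma$ of $u$ either equals $u$ or is joined to $u$ by a link hidden from $A'$. That member lies in $D^+$, which proves the claim.

Next, give the cells of $U$ arbitrary demands $h(D)\ge0$. We show that there are $y\in\mathbb R^V_{\geq 0}$ and a family $\mathcal P$ of disjoint cells of positive demand such that

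$$y(D^+)\ge h(D)\ \text{ for all }D,\qquad y(V)\le(c+1)\sum_{D\in\mathcal P}h(D).$$

We induct on the number of positive demands, the case of none being trivial. Among cells of positive demand, choose $C$ of least cardinality. Let $A$ be its coalition, let $\eta=h(C)$, and pick $x\in C$. Replace $h(D)$ by $(h(D)-\eta)_+$ for each $D$ that meets $C$, and let $y',\mathcal P'$ solve the reduced problem. Put $y=y'+\eta\mathbf 1_{A\cup\{x\}}$.

A cell of positive demand that meets $C$ either equals $C$ as a set or falls under the claim. So $y$ meets every demand.

If some member of $\mathcal P'$ meets $C$, its original demand exceeds its reduced demand by $\eta$, and we keep $\mathcal P=\mathcal P'$. Otherwise we add $C$ to $\mathcal P'$. In both cases the total demand of the family rises by at least $\eta$, while $y(V)$ rises by at most $(c+1)\eta$. This completes the induction.

Finally, take $h(D)=\max_{i\in D}w_i^2$ and discard the mass outside $W$. ∎

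### 4.2 Stable Sampling

Fix an integer $r\geq1$, a tolerance $\beta\ge1$ and a nonempty set $S$ of candidate arms. An agent may read entries $x_{s,k}\in[0,1]$ in steps $s=1,\dots,r$. Let $\Sigma_k(s)=\sum_{u\le s}x_{u,k}$, whether or not these entries are read.

A hypothesis $\nu\in[0,1]^S$ *needs* the pair $(k,s)\in S\times[r]$ if $(s-1)(\max_j\nu_j-\nu_k)\le6\beta$. Its misfit after step $s$ is

$$F_s(\nu)=\max\{|\Sigma_k(u)-u\nu_k|:u\le s,\ \nu\text{ needs }(k,u)\},\qquad F_0(\nu)=0.$$

**Sampling Rule.** In step $s$, read $x_{s,k}$ if and only if some $\nu$ with $F_{s-1}(\nu)<2\beta$ needs $(k,s)$.

Put $\phi_k=0$ for $k\notin S$. For $k\in S$, put

$$\phi_k=\sup_{\nu\text{ needs }(k,r)}\min\{1,(2-F_r(\nu)/\beta)_+\}.$$

Let $\operatorname{clip}$ denote truncation to $[-4\beta,4\beta]$. The evidence against arm $k$ from arm $l\ne k$ is

$$g_{kl}=\phi_k\phi_l\operatorname{clip}\big(\Sigma_l(r)-\Sigma_k(r)\big)+4\beta(1-\phi_k)\in[-4\beta,4\beta].$$

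**Lemma 4 (Stability).** The vector $g$ is determined by the entries that are read. Changing any one entry changes $g$ by at most $L:=13K$ in Euclidean norm.

*Proof.* We show by induction that $\min\{F_s(\nu),2\beta\}$ is known after step $s$, for every $\nu$. If $F_{s-1}(\nu)\ge2\beta$, then $F_s(\nu)\ge2\beta$ as well. Otherwise every entry that $\nu$ needs up to step $s$ has been read, and these entries form a prefix of each column. So the rule can be executed, and each $\phi_k$ is known at the end. If $\phi_k>0$, then all of column $k$ was read. Hence $g$ is known.

The pairs that $\nu$ needs do not depend on the data. Changing one entry therefore moves each $F_r(\nu)$ by at most $1$, and each $\phi_k$ by at most $1/\beta$. Each of the fewer than $K^2$ coordinates of $g$ moves by at most $8+1+4=13$. ∎

**Lemma 5 (Accuracy).** Suppose that $*\in S$ and that $|\Sigma_k(s)-s\mu_k|\le\beta$ for all $k\in[K]$ and $s\le r$. For $k\ne *$, put $\xi_k=\Sigma_*(r)-\Sigma_k(r)-r\Delta_k$. Then:

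(a) if $x_{s,k}$ is read, then $(s-1)\Delta_k\le12\beta$;

(b) $g_{k*}\ge\min\{r\Delta_k,2\beta\}+\xi_k$;

(c) if $k\in S$ and $r\Delta_k\le2\beta$, then $g_{*k}\le-\xi_k$, and otherwise $g_{*k}\le0$.

*Proof.* (a) Assume $s\ge2$, and let $\nu$ be a hypothesis that causes the read. Whenever $\nu$ needs $(j,u)$ with $u<s$, we have $u|\nu_j-\mu_j|\le3\beta$.

Let $j$ maximize $\nu_j$, so that $\nu$ needs all of column $j$. Certainly $\nu$ needs $(*,1)$. If it needs $(*,u)$ with $u<s$, then

$$u(\nu_j-\nu_*)\le6\beta+u(\mu_j-\mu_*)\le6\beta,$$

so it needs $(*,u+1)$. Hence it needs both $(*,s-1)$ and $(k,s-1)$. Since it also needs $(k,s)$,

$$(s-1)\Delta_k\le6\beta+(s-1)(\nu_*-\nu_k)\le12\beta.$$

(b) The true mean vector on $S$ has misfit at most $\beta$. So $\phi_l=1$ for every $l\in S$ with $r\Delta_l\le2\beta$, and in particular $\phi_*=1$. It follows that $g_{k*}\ge\operatorname{clip}(r\Delta_k+\xi_k)$. Since $|\xi_k|\le2\beta$, the stated bound follows.

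(c) Here $g_{*k}=\phi_k\operatorname{clip}(-r\Delta_k-\xi_k)$. In the first case $\phi_k=1$ and no truncation occurs. Otherwise, either $\phi_k=0$ or the argument of $\operatorname{clip}$ is negative. ∎

### 4.3 Masked Multi-Agent Elimination

Let $\ell=\ln(4MKT^2)$.

> **Algorithm 1: Masked Elimination**
>
> Each agent $m$ starts with $S_m=[K]$. For $r=1,2,4,\dots$, run a phase of $(K+8)r$ rounds with $\beta=\sqrt{r\ell}$.
>
> 1. **Teams.** Scan the agents in increasing order of $Q_z(r)$. Make $z$ a center, with team $W_z=B_z(2r)$, if this set is disjoint from the earlier teams. Assign each $m$ to the first center $z(m)$ whose team meets $B_m(2r)$. In each team, let $w$ attain $Q_z(r)$, extended by zero, and take $y$ from Lemma 3.
> 2. **Masks.** In the first round, for each teammate $v$ linked to it, agent $u$ originates an independent vector $e_{uv}\sim\mathcal N(0,(L^2M/\rho)I)$.
> 3. **Sampling.** Each agent $u$ runs the sampling rule on $S_u$ and obtains $g^u$. The entry $x_{s,k}$ is the reward of arm $k$ in round $(s-1)K+k$ of the phase. All rounds in which the rule reads nothing are *spare*. In spare rounds, $u$ runs a fresh copy of UCB1 [2] on $S_u$, whose observations are used for nothing else.
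> 4. **Reports.** In round $(K+2)r$, each team member $u$ draws $\zeta_u\sim\mathcal N(0,(L^2y_u/\rho)I)$ and originates
> $$q_u=w_ug^u+\zeta_u+\sum_v(e_{uv}-e_{vu}).$$
> Every agent repeats each report when it first receives it. Masks are never repeated.
> 5. **Elimination.** Agent $m$ computes $Y=\sum_{u\in W_z}q_u$ for $z=z(m)$. It deletes from $S_m$ every $k$ such that, for some $l$,
> $$Y_{kl}>\tau_z:=L\sqrt{2(c+1)\ell}\;Q_z(r),$$
> unless this would empty $S_m$.

**Algorithm Description.** Step 1 uses only the graph, with ties broken in a fixed order. It guarantees that $Q_{z(m)}(r)\le Q_m(r)$ and $d(m,z(m))<4r$. Teammates are less than $4r$ apart, so the masks arrive before step 4. The reports that $m$ uses travel fewer than $6r$ hops, so they arrive before step 5. The masks cancel in $Y$. Missing or malformed messages are read as zero, and the first copy of a report is the one used.

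**Lemma 6 (Privacy Guarantee).** Algorithm 1 is $\rho$-private and defection-proof.

*Proof.* Fix a coalition $A$ and its strategy, and change one row of an agent $i\notin A$. Condition on the coalition's coins and on all randomness from before the phase containing that row. This fixes $S_i$. The row enters the messages only through $w_ig^i$ in this phase, so we may assume that $i$ is in a team $W$ and $w_i>0$.

Suppose that $g^i$ changes from $g$ to $g'$. Put $\delta=w_i(g-g')$ and $\eta=\|g-g'\|_2/L$. By Lemma 4, $\eta\le1$.

Let $C$ be the cell of $W$ for $A$ that contains $i$. All its members follow the protocol. In the changed execution, shift $\zeta_u$ by $\delta y_u/y(C)$ for each $u\in C$. The reports in $C$ then differ from the original ones by $\delta(y_u/y(C)-\mathbf 1_{u=i})$, and these differences sum to zero.

Cancel them by a flow on a spanning tree of $C$ made of hidden links. Each tree link carries a vector of norm at most $\|\delta\|_2$. Realize that vector by shifting the mask sent along the link by an endpoint outside $N[A]$.

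After these shifts, all reports and all masks that $A$ hears are the same as before. The coalition therefore behaves identically, and all later messages agree as well. The shift of the Gaussian variables has squared Mahalanobis norm at most

$$\frac{\rho\|\delta\|_2^2}{L^2y(C)}+M\cdot\frac{\rho\|\delta\|_2^2}{L^2M}\le2\rho\eta^2,$$

because $y(C)\ge w_i^2$ and $w_i\le1$. By the Gaussian formula for Rényi divergence and data processing, the two views satisfy $D_\alpha\le\alpha\rho\eta^2\le\alpha\rho$. The variables we conditioned on have the same law in both executions, so the bound also holds without conditioning. ∎

**Theorem 2.** If all agents run Algorithm 1, then on every instance and for every agent $m$,

$$R_m(T)=O\Big(K^2\sqrt{c\ln(MKT)}\,\ln(2T)\Big)\cdot\Psi_m(T),$$

where the implied constant is absolute.

*Proof (Sketch).* With high probability, no agent ever deletes the best arm. The sampling rule then limits the cost of a phase to $O(K\beta)$. When $\tau_z<\beta$, elimination limits the cost of the next phase to $O(K\tau_z)$. These two bounds correspond to the two terms of the minimum in $\Psi_m$. The full proof is in the Appendix.

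Privacy of a single row affects the order of $Q_m(t)$ only while $t\le1/\rho$. If an agent's entire reward sequence is protected, cells matter at every horizon.

**Theorem 3 (Whole sequences).** Modify Definition 1 so that the entire table of one agent may change. Define $\bar\Psi_m$ as $\Psi_m$, but with $\rho/t$ in place of $\rho$ in $Q_m(t)$. Every private protocol has worst-case regret $R_m(T)\ge\bar\Psi_m(T)/111$. A defection-proof private protocol achieves $R_m(T)=O(K^2\sqrt c\,\ell^{5/2})\,\bar\Psi_m(T)$ for all $m$.

The proof is in the Appendix.

## 5 Examples

We take $c=1$ and a fixed $K$, so that $\Psi_m(T)$ is the optimal regret up to logarithmic factors.

**The Effect of $\gamma$ on a Cycle.** Let $\rho=\epsilon^2\le1$, $T\ge1/\epsilon$ and $M>2T+2\gamma$. Then

$$\Psi_m(T)=\Theta\big(\epsilon^{-1/3}+\min\{\sqrt\gamma,\ \epsilon^{-1/2}\}\big).\tag{2}$$

To prove this, identify $B_m(t)$ with $\{-(t-1),\dots,t-1\}$. By (1),

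$$\frac1{2\epsilon t}\le Q_m(t)\le1+\frac1{\epsilon\sqrt t}\ \text{ for all }t\le T,\qquad Q_m(t)\ge\frac1{2\epsilon\sqrt t}\ \text{ for }t\le\gamma.$$

The choices $t=\lceil\epsilon^{-2/3}\rceil$ and $t=\min\{\gamma,\lfloor1/\epsilon\rfloor\}$ give the lower bound in (2). The upper estimate shows that times $t\le2\gamma$ contribute $O(\min\{\sqrt\gamma,\epsilon^{-1/2}\})$.

For $t>2\gamma$, let $w$ be uniform on the agents $i$ with $|i|\le t-1-\gamma$, of which there are at least $t$. An observer to the left of such an $i$ hears neither $i+\gamma$ nor any agent of the ball to the right of $i+\gamma$. So the cell of $i$ contains the right end of the ball. The case of an observer to the right is symmetric.

Thus at most two disjoint cells meet the support of $w$, and $Q_m(t)^2\le1+2/(\epsilon t)^2$. These times contribute $O(\epsilon^{-1/3})$, which proves (2).

By comparison, $c=M-1$ gives $\|w\|_U=\|w\|_2$. Theorem 1 then forces regret $\Omega(\epsilon^{-1/2})$ on every protocol in which each agent's messages are private on their own, whatever the value of $\gamma$.

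**One Extra Hop on the Hypercube.** Let $\mathcal G$ be the hypercube of dimension $n\ge2$, so $M=2^n$.

Suppose $\gamma<n$, and place the observer at the origin. The vertices of weight greater than $\gamma$ form a connected set that it does not hear. Every other nonzero vertex is within distance $\gamma$ of that set. So every cell of $V$ is the complement of one vertex, and $\|w\|_V=\|w\|_\infty$. If instead $\gamma=n$, every singleton is a cell, and $\|w\|_V=\|w\|_2$.

Times $t\le n$ contribute at most $\sqrt n$, and $B_m(t)=V$ afterwards. Uniform weights are then optimal, which gives:

| Protected unit | Parameters | $1\le\gamma<n$ | $\gamma=n$ |
|---|---|---|---|
| One row | $T=M$, $\rho=M^{-2}$ | $\Psi_m\le\sqrt{\log_2T}$ | $\Psi_m=\sqrt T$ |
| Whole sequence | $T\ge Mn$, $1/M\le\rho\le1$ | $\bar\Psi_m=\Theta(\sqrt{T/M})$ | $\bar\Psi_m=\Theta(\sqrt{T/(\rho M)})$ |

In the first row, every lifetime below the diameter allows polylogarithmic regret. At the diameter, no protocol improves on playing alone by more than a constant factor. In the second row, the last hop multiplies the leading term by $\rho^{-1/2}$ at all large horizons.

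## 6 Related Work

**Private Cooperative Bandits.** The flooding model and the requirement of privacy under defection come from Dubey and Pentland [1]. We do not rely on their theorems. Later work on private federated bandits includes Li and Song [15], Zhou and Chowdhury [18] for silo-level and shuffle privacy, and Huang et al. [13] for user-level privacy. For one agent with private actions, Azize et al. [3] determine the asymptotic regret for Bernoulli arms. Without privacy, Barnea, Lancewicki and Mansour [4] give individual regret bounds that are uniform over graphs. We know of no published characterization of regret under privacy against individual receivers.

**Privacy from Partial Views.** Requiring privacy of each participant's view is the network differential privacy of Cyffers and Bellet [9]. They and Cyffers et al. [10] prove privacy gains for particular random-walk and gossip protocols. Franklin and Yung [11] study secrecy under partial broadcast.

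The closest work in method is that of Ghazi, Kumar, Manurangsi and Wang [12] on summation over trust graphs. They place noise by a covering program and prove a packing lower bound, and the two can differ by a factor of order $\sqrt M$. We adopt their covering and packing viewpoint. Lemma 3 shows that flooding limits the gap to $c+1$, even with arbitrary weights and within a ball.

**Techniques.** Cancelling Gaussian masks are used by Sabater, Bellet and Ramon [16]. Lemmas 1 and 2 follow the Fisher information approach to interactive local privacy of Barnes, Chen and Özgür [5]. The induction in Lemma 3 is the local-ratio method [7]. Stable sampling adapts Lipschitz extension [14] to data that can only partly be read. Private elimination in independent phases is due to Sajed and Sheffet [17], and local centers appear in Bar-On and Mansour [6].

## 7 Conclusion

For fixed $K$ and $c$, the quantity $\Psi_m(T)$ gives each agent's optimal regret under privacy against receivers, up to logarithmic factors, on every network. Adding full noise at the source can be polynomially suboptimal, and so can flooding messages across the whole graph.

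The dependence on $K$ and $c$ remains open. Our protocol needs to know the graph, is not optimized for computation, and gives concentrated rather than pure privacy. Defectors cannot break its privacy, but they can increase its regret. It would be interesting to know whether $\Psi_m(T)$ remains attainable against byzantine agents.

## References

1. A. Dubey and A. Pentland. Private and Byzantine-proof cooperative decision-making. AAMAS 2020. arXiv:2205.14174.
2. P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
3. A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
4. I. Barnea, T. Lancewicki and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501.
5. L. P. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.
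6. Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. NeurIPS 2019.
7. R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 1985.
8. M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
9. E. Cyffers and A. Bellet. Privacy amplification by decentralization. arXiv:2012.05326.
10. E. Cyffers, M. Even, A. Bellet and L. Massoulié. Muffliato: peer-to-peer privacy amplification for decentralized optimization and averaging. arXiv:2206.05091.
11. M. Franklin and M. Yung. Secure hypergraphs: privacy from partial broadcast. STOC 1995.
12. B. Ghazi, R. Kumar, P. Manurangsi and S. Wang. Differential privacy on trust graphs. ITCS 2025. arXiv:2410.12045.
13. R. Huang et al. Federated linear contextual bandits with user-level differential privacy. arXiv:2306.05275.
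14. S. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. TCC 2013.
15. T. Li and L. Song. Privacy-preserving communication-efficient federated multi-armed bandits. arXiv:2111.01570.
16. C. Sabater, A. Bellet and J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*, 2022.
17. T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. ICML 2019.
18. X. Zhou and S. R. Chowdhury. On differentially private federated linear contextual bandits. arXiv:2302.13945.

## Appendix

### Proof of Theorem 1

Use the setting of Section 3.2, and put $P=\min\{\sqrt t,Q_m(t)\}$. Let $Z$ be the fraction of the first $t$ rounds in which $m$ plays arm 1, and let $f(\theta)=\mathbb E_\theta Z$. The only rewards on which $Z$ depends are in the first $t$ rows of agents in $U$. Thus $f$ is a polynomial, and

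$$f'(\theta)=\sum_{i\in U}b_i,\qquad b_i=\mathbb E[(Z-\tfrac12)\sigma_i].$$

The scores are orthogonal, with $\mathbb E\sigma_i^2=t/v$, and $\mathbb E(Z-\frac12)^2\le\frac14$. Bessel's inequality gives

$$\|b\|_2^2\le\tfrac43t.\tag{3}$$

If a cell $C$ does not contain $m$, then $Z$ is $\mathcal F_C$-measurable. By Lemma 2, $b_i=\mathbb E[(Z-\frac12)s_{i,C}]$ for each $i\in C$. Take any disjoint cells that avoid $m$, and choose one agent $i_C$ in each. Lemmas 1 and 2 and Bessel's inequality give

$$\sum_Cb_{i_C}^2\le\tfrac43\rho t^2.\tag{4}$$

Each $i\ne m$ lies in a cell of the coalition $\{m\}$, and that cell avoids $m$. So (4) also gives $b_i^2\le\frac43\rho t^2$ for all $i\neq m$.

Let $b^+$ be the positive part of $b$, with coordinate $m$ set to zero. In a disjoint family, at most one cell contains $m$. Hence $\|b^+\|_U^2\le\frac83\rho t^2$. If $b^+\ne0$, take $w=b^+/\|b^+\|_1$ in Definition 3 to obtain

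$$Q_m(t)^2\,\|b^+\|_1^2\le\tfrac43t^2+\tfrac83t^2=4t^2.$$

This inequality is trivial if $b^+=0$. Using (3) to bound $b_m$, we get, for all $\theta\in[1/4,3/4]$,

$$f'(\theta)\le\frac{2t}{Q_m(t)}+2\sqrt t\le\frac{4t}P.$$

Let $0<\Delta\le P/(16t)$, and note that $\Delta\le1/16$. Then $f(\frac12+\Delta)-f(\frac12-\Delta)\le\frac12$. The regrets of $m$ on the two instances $\theta=\frac12\pm\Delta$ therefore add up to at least

$$\Delta t\big(1-f(\tfrac12+\Delta)\big)+\Delta t\,f(\tfrac12-\Delta)\ge\frac{\Delta t}2.\tag{5}$$

Choose $t$ with $P=\Psi_m(T)$, and take $\Delta=P/(16t)$. One of the two instances has regret at least $\Psi_m(T)/64$.

For the group regret, consider the instances $\theta=\frac12\pm\Delta$ in which $\Delta$ is a power of two in $(1/(32T),1/16]$. There are at most $2\log_2(4T)$ of them. For each agent, choose $t$ as above. Since $P\ge1$, one of these values of $\Delta$ lies in $(P/(32t),P/(16t)]$. By (5), the agent's regrets over all these instances add up to at least $\Psi_m(T)/64$. Sum over agents and average over instances. ∎

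### Proof of Theorem 2

Every phase that begins by round $T$ has $r\le T$, so there are at most $\log_2(2T)$ phases. Extend the tables so that the last phase is complete.

*The good event.* Condition on the history before a phase. By Hoeffding's inequality, the deviation hypothesis of Lemma 5 holds for all agents, except with probability at most $2MKre^{-2\ell}$.

For a team $W_z$ and an arm $k\ne*$, let $\zeta=\sum_{u\in W_z}\zeta_u$. Let $J_k=\{u\in W_z:k\in S_u\}$ if $r\Delta_k\le2\beta$, and let $J_k=\emptyset$ otherwise. This set is fixed before the phase. Consider the variables

$$G_k=\sum_{u\in W_z}w_u\xi^u_k+\zeta_{k*},\qquad H_k=-\sum_{u\in J_k}w_u\xi_k^u+\zeta_{*k}.$$

By Hoeffding's lemma and Lemma 3, each is centered and sub-Gaussian, with variance proxy at most

$$\frac r2\|w\|_2^2+\frac{L^2(c+1)}\rho\|w\|_{B_z(r)}^2\le L^2(c+1)Q_z(r)^2.$$

So each of the inequalities $G_k\ge-\tau_z$ and $H_k\le\tau_z$ fails with probability at most $e^{-\ell}$.

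The probability of any of these failures in any phase is at most $4MKTe^{-\ell}=1/T$. They contribute at most $1\le\Psi_m(T)$ to the regret. Call the complementary event *good*.

*Elimination.* Suppose that the good event holds, and that every candidate set contains $*$ at the start of a phase. Lemma 5(c) gives $Y_{*k}\le H_k\le\tau_z$ for all $k\ne*$, so no agent deletes $*$. By induction, $*$ is never deleted.

Lemma 5(b) gives $Y_{k*}\ge\min\{r\Delta_k,2\beta\}-\tau_z$. Hence every arm that remains in $S_m$ satisfies

$$\min\{r\Delta_k,2\beta\}\le2\tau_{z(m)}.\tag{6}$$

*The cost of a phase.* The first phase costs at most $K+8$. Now fix phase $r$, with its values $\beta$ and $\tau=\tau_{z(m)}$, and consider the next phase.

If $\tau<\beta$, then on the good event (6) shows that every remaining arm has gap at most $2\tau/r$. The next phase has $2(K+8)r$ rounds, so it costs at most $4(K+8)\tau$.

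If $\tau\ge\beta$, we bound reads and spare rounds separately. On the good event, Lemma 5(a) shows that the reads cost at most $K(12\sqrt2\beta+1)$.

Whether a round is spare is decided before its reward is seen. The spare rounds therefore form a prefix of an ordinary run of UCB1 of length $n=2(K+8)r$. In such a run, an arm with gap $\Delta$ is pulled at most $8\Delta^{-2}\ln n+1+\pi^2/3$ times in expectation [2]. Provided $*\in S_m$ when the phase starts, their expected cost is thus $O(\sqrt{Kn\ln n}+K)=O(K\beta)$.

In both cases, the expected cost on the good event is $O(K\min\{\beta,\tau\})$. Since $Q_{z(m)}(r)\le Q_m(r)$,

$$\min\{\beta,\tau\}\le L\sqrt{2(c+1)\ell}\,\min\{\sqrt r,Q_m(r)\}\le L\sqrt{2(c+1)\ell}\;\Psi_m(T).$$

Summing over the phases proves the theorem. ∎

### Proof of Theorem 3

*Lower bound.* The proof of Theorem 1 uses privacy only through Lemma 1. Let $X_i$ be the table of agent $i$. Privacy of whole tables and convexity of KL divergence give the mutual information bound $I(X_i;\Pi_C)\le\rho$.

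The score $\sigma_i$ is sub-Gaussian with variance proxy $t/(4v^2)$. The Donsker–Varadhan inequality therefore gives

$$s_{i,C}^2\le\frac t{2v^2}\,\mathrm{KL}\big(P_{X_i\mid\Pi_C}\,\big\|\,P_{X_i}\big).$$

Taking expectations, $\mathbb Es_{i,C}^2\le t\rho/(2v^2)\le3t\rho/v$. This is Lemma 1 with $3\rho/t$ in place of $\rho$. The proof of Theorem 1 now yields regret at least $\bar\Psi_m(T)/(64\sqrt3)\ge\bar\Psi_m(T)/111$.

*Upper bound.* Run phase $r$ of Algorithm 1 with $\rho_r=\rho/(\beta^2\log_2(2T))$ in place of $\rho$. Replacing a whole table moves each coordinate of $g^i$ by at most $8\beta$. So $\eta\le\beta$ in the proof of Lemma 6.

Apply the shift from that proof in every phase. Each shift is determined by earlier randomness and the coalition's coins. By adaptive composition [8], the total Rényi divergence is at most $\sum_r\alpha\rho_r\beta^2\le\alpha\rho$.

The proof of Theorem 2 uses the privacy parameter one phase at a time, so it applies unchanged. Since $\beta^2=r\ell$, using $\rho_r$ instead of $\rho/r$ multiplies $Q_m(r)$ by at most $\sqrt{\ell\log_2(2T)}=O(\ell)$. This gives the stated bound. ∎
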